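\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HSS}{\mathcal{H}_k}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Distributed Construction of Hierarchically Semi-Separable Matrices with $O(nk+P\log n)$ Words of Total Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the communication needed to compress a distributed dense matrix into Hierarchically Semi-Separable (HSS) form. The entries of an arbitrary real $n\times n$ matrix with $\|A\|_F\le1$ are divided in any known way among $P$ processes that share random numbers. For a balanced cluster tree, a rank $k$ and a tolerance $2^{-n}\le\eps\le1/2$, we give a protocol that sends $O(nk+P\log n)$ words of $\log(n/\eps)$ bits in total. With probability $9/10$ it returns a rank-$k$ HSS matrix whose Frobenius error is at most $O(\sqrt{\log n})$ times the best possible, plus $\eps$. The first term is the size of the output, whereas forming the usual sketches $AR$ and $A^TR$ on a process grid moves $\Omega(nk\sqrt P)$ numbers. We also prove lower bounds for $\eps\le10^{-3}$ on process grids with at least three rows or three columns, each holding at least $2k$ indices. Every protocol that delivers the generators to prescribed locations needs $\Omega(nk\log(1/\eps))$ bits, so ours is optimal when $\eps$ is polynomially small and $P\log n=O(nk)$. If the message sizes are fixed in advance, the lower bound grows by a factor $\sqrt P$, and by a factor $P$ for block rows. Our protocol has one party perform $\widetilde O(n^2k)$ operations, so the result concerns communication volume and not parallel running time.
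\end{abstract}

\section{Introduction}

Dense matrices from integral equations, kernel methods and sparse direct solvers often have off-diagonal blocks of low numerical rank. The Hierarchically Semi-Separable (HSS) format stores such an $n\times n$ matrix in $O(nk)$ numbers, where $k$ bounds the ranks, and supports multiplication and solution in time linear in $n$ \cite{xia}. The expensive step is to find the representation. Randomized constructions \cite{martinsson,gorman,levitt} begin with the sketches $AR$ and $A^TR$, where $R$ is a random matrix with $d\ge k$ columns. They have been implemented for distributed memory \cite{rouet}, and versions with quasi-optimal error are now known for HSS and related formats \cite{amsel,chen,yesypenko}.

Our starting point is the work of Yaniv, Ghysels, Malik, Boateng and Li \cite{yaniv}, who allow $R$ to be any Johnson--Lindenstrauss (JL) operator. Their largest speedup, a factor of 35, occurs in distributed memory, and they suggest that its cause is communication. They store $A$ by block rows and copy a sparse $R$ to each process, so that $AR$ requires no messages. This implementation is limited to symmetric matrices. In the same layout, $A^TR$ is a sum of $P$ partial results of size $n\times d$. On a $P_r\times P_c$ grid of $P$ processes, the two products move
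\begin{equation}\label{eq:usual}
nd\,(P_r+P_c-2)\ \ge\ 2nd\,(\sqrt P-1)
\end{equation}
numbers even if $R$ is generated locally. The volume grows with the machine, although the output does not. We ask whether this growth belongs to HSS compression itself, and show that it does not.

Al Daas et al.\ \cite{aldaas} prove communication lower bounds for forming dense sketches. These do not apply to a construction that never forms such a sketch. For a single low-rank approximation, about $Pnk$ words are necessary and sufficient when the matrix is a sum of private matrices and every process must learn the answer \cite{kvw,bwz}. If the matrix is stored by rows and only one party needs the answer, the dependence on $n$ and $P$ becomes additive, up to logarithmic factors \cite{ghadiri}. Treating an HSS matrix one block at a time does not give an additive bound. In a cyclic layout with $\sqrt P\ge2k$, about $n/\sqrt P$ off-diagonal blocks each meet all $P$ processes, so one word per block and process already costs $n\sqrt P$.

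Our protocol keeps two ideas from \cite{gorman,yaniv}: sketches of adaptive size, and a Frobenius norm criterion that sets the size. We apply them to the list of entries held by each process, so that different processes send different amounts. Several other ingredients are borrowed. Coding against a guess known only to the receiver goes back to Wyner and Ziv \cite{wz}. The periodic one-bit quantizer is due to Boufounos \cite{boufounos}, and its pairing with unquantized features to Schellekens and Jacques \cite{sj}. Back-projecting nonlinear measurements and then denoising is the estimator of \cite{pvy}, and refinement in stages appears in \cite{baraniuk}.

This paper makes the following contributions. All of them assume a balanced cluster tree, shared randomness and $\|A\|_F\le1$.
\begin{itemize}
\item We give a protocol that compresses any real matrix, in any known layout, with $O(nk+P\log n)$ words of $\log(n/\eps)$ bits, for $2^{-n}\le\eps\le1/2$ (Theorem~\ref{thm:main}). With probability $9/10$ its error matches the sequential bound of \cite{amsel}, up to a constant factor and the tolerance $\eps$. When $k^2\ll P\ll n^2/\log^2n$, the whole construction sends fewer words than \eqref{eq:usual} gives for $d=1$.
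\item We give a fast HSS denoiser whose error, summed over all noise levels in the natural scale, is governed by the $O(nk)$ parameters of the format (Theorem~\ref{thm:denoise}). Denoising each block separately would lose a factor $\log(n/k)$ in communication.
\item We extend the protocol to an unknown rank and, if arithmetic is unlimited, to the error factor $1+\gamma$ (Corollaries~\ref{cor:rank} and~\ref{cor:gamma}).
\item We prove that $\Omega(nk\log(1/\eps))$ bits are necessary for $\eps\le10^{-3}$ on process grids with $\max(P_r,P_c)\ge3$ and at least $2k$ indices per grid row and column, even if the output stays distributed at prescribed locations. With message sizes fixed in advance, the bound grows by the factor $\max(P_r,P_c)$ (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{remark}
We count the total number of bits sent. In our protocol the processes do work nearly linear in their data and messages, but a coordinator does $O(n^2k)$ work up to logarithmic factors, and there are many rounds. We do not claim a practical speedup and report no experiments.
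\end{remark}

Section~\ref{sec:prelim} gives the background and the model. Section~\ref{sec:stop} uses one-bit sketches to supply the coordinator with noisy copies of the matrix. Section~\ref{sec:range} states two range-finder bounds for noisy data, and Section~\ref{sec:frob} uses them to remove the noise. Sections~\ref{sec:main} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Matrices are real. We write $\|X\|$ for the 2-norm, $\|X\|_F$ for the Frobenius norm, $\langle X,Y\rangle$ for the trace inner product and $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values. The submatrix with rows $I$ and columns $J$ is $X(I,J)$, and $I^c$ is the complement of $I$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Local arithmetic is exact. A trigonometric function or a Gaussian sample has unit cost, and dense eigendecompositions and SVDs have their usual cubic cost.

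\subsection{Background on HSS Matrices}
As in \cite{amsel}, let $n=2^{L+1}k$ with $L\ge1$. The cluster tree halves $\{1,\dots,n\}$ until the leaves have $2k$ indices. Leaves with between $k$ and $2k$ indices can be padded with zeros. Leaves have height $1$, so there are $n/(2^hk)$ nodes $\tau$ of height $h$, each with an index set $I_\tau$ of size $2^hk$. For a non-root node $\tau$ with sibling $\tau'$, put
\[
X_\tau=X(I_\tau,I_{\tau'}).
\]
These blocks and the diagonal blocks of the leaves partition $X$. Sums over $\tau$ omit the root, so $\sum_\tau|I_\tau|=nL$.

Let $\HSS$ be the closed set of matrices $H$ whose Hankel blocks $H(I_\tau,I_\tau^c)$ and $H(I_\tau^c,I_\tau)$ all have rank at most $k$, and let
\[
\opt_k(A)=\min_{H\in\HSS}\|A-H\|_F .
\]
A matrix in $\HSS$ is described by \emph{generators}: a $2k\times2k$ matrix at each node and two $2k\times k$ basis matrices at each non-root node. At a leaf $\lambda$, the ranges of the two bases contain the columns of $H(I_\lambda,I_\lambda^c)$ and the rows of $H(I_\lambda^c,I_\lambda)$, respectively.

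\begin{lemma}[Theorem 3.1 of \cite{amsel}, with explicit access]\label{lem:greedy}
Given the entries of $X$, one can compute in $O(n^2k)$ operations the generators, with orthonormal bases, of a matrix $B\in\HSS$ with $\|X-B\|_F\le\sqrt{2L}\,\opt_k(X)$.
\end{lemma}

\subsection{The Distributed Model}
A \emph{layout} assigns each entry of $A$ to one of $P\le n^2$ processes, and is known to everyone. A further party, the \emph{coordinator}, owns no entries. Any process can play its role. All parties read a common random string at no cost. A party always knows from whom it is awaiting its next bit, so timing and silence carry no information.

Each tree node has a prescribed \emph{home}, which may be any party and must hold the generators of that node at the end. The cost of a protocol is the largest total number of bits that it can send. A \emph{word} is $\lceil\log_2(n/\eps)\rceil$ bits. We assume $\|A\|_F\le1$. To obtain a relative tolerance, the parties can first rescale $A$ using the binary exponents of the local Frobenius norms.

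\subsection{Background on Random Matrices}

\begin{definition}
A random matrix $Y$ is a \emph{$\sigma$-observation} of $X$ if $N=Y-X$ satisfies $\E\exp\langle M,N\rangle\le\exp(\sigma^2\|M\|_F^2/2)$ for every $M$.
\end{definition}

The entries of $N$ need not be independent or have equal variances. If $Q_1$ and $Q_2$ are fixed and have $a$ and $b$ orthonormal columns, then $Q_1^TYQ_2$ is a $\sigma$-observation of $Q_1^TXQ_2$, and
\begin{equation}\label{eq:subg}
\E\|Q_1^TNQ_2\|_F^2\le\sigma^2ab,\qquad \E\|Q_1^TNQ_2\|^4\le C\sigma^4(a+b)^2 .
\end{equation}
The first bound holds entry by entry. The second follows by integrating $\Pr[\|Q_1^TNQ_2\|>2t]\le9^{a+b}e^{-t^2/(2\sigma^2)}$, which is the union bound over $1/4$-nets \cite[Section 4.4]{vershynin}.

\begin{lemma}[Subspace iteration \cite{hmt}]\label{lem:power}
Given $Y\in\R^{m\times m}$ and $\delta\in(0,1/2)$, one can compute in $O(m^2k\log(m/\delta))$ operations a matrix $U$ with at most $4k$ orthonormal columns such that $\|(I-UU^T)Y\|\le2s_{2k+1}(Y)$ with probability at least $1-\delta$.
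\end{lemma}

For $m\le4k$ take $U=I$. Otherwise apply \cite[Theorem 10.6]{hmt} and Markov's inequality to $(YY^T)^qY$ with $2k+2$ Gaussian vectors. Then take the $(2q+1)$th root as in \cite[Theorem 9.2]{hmt}, with $q=O(\log(m/\delta))$.

\section{Stopping Criteria for Adaptive One-Bit Sketching}\label{sec:stop}

Suppose the coordinator holds a guess $\widehat A$. Sending each process the relevant part of $\widehat A$ would be too expensive, so no party knows the residual. We show that the coordinator can still measure it, and can sample it at a cost proportional to its squared norm.

A \emph{group} is a list of entries owned by one process. Let $a$ and $\hat a$ be the vectors of true and guessed values on a group, and let $r=a-\hat a$. A \emph{one-bit sketch at scale $\Delta$} uses a fresh shared standard Gaussian vector $\xi$ and a fresh shared uniform angle $\phi$. The process sends the bit $b$ and the coordinator computes $z$, where
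\[
b=\sign\cos\big(\langle\xi,a\rangle/\Delta+\phi\big),\qquad
z=\tfrac\pi2\,b\,\exp\big(-\mathrm{i}(\langle\xi,\hat a\rangle/\Delta+\phi)\big).
\]

\begin{lemma}\label{lem:bit}
Let $\mu=\exp(-\|r\|^2/(2\Delta^2))$. Then $\E\operatorname{Re}z=\mu$ and $\E[\Delta(\operatorname{Im}z)\,\xi]=\mu r$.
\end{lemma}

\begin{proof}
Given $\xi$, the angle $\theta=\langle\xi,a\rangle/\Delta+\phi$ is uniform modulo $2\pi$, and $\E[\sign(\cos\theta)e^{-\mathrm{i}\theta}]=2/\pi$. Hence $\E[z\mid\xi]=\exp(\mathrm{i}\langle\xi,r\rangle/\Delta)$. The first identity is the Gaussian characteristic function. The second follows by Gaussian integration by parts.
\end{proof}

A \emph{test at scale $\Delta$} averages $\operatorname{Re}z$ over $O(\log n)$ sketches and \emph{passes} if the average exceeds $3/4$. The coordinator returns the outcome to the process. The test is \emph{correct} if it passes with $\|r\|<\Delta$ or fails with $\|r\|>\Delta/2$. Since $e^{-1/2}<0.61$, $e^{-1/8}>0.88$ and $|z|=\pi/2$, Hoeffding's inequality makes each test correct with probability at least $1-\delta$. We fix $\delta=cn^{-4}$ with $c$ small, here and in Lemma~\ref{lem:power}.

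A \emph{search from $\Delta_0$} tests the scales $\Delta_0,2\Delta_0,4\Delta_0,\dots$ and stops at the first scale $\rho$ that passes. If the tests are correct, then
\begin{equation}\label{eq:search}
\|r\|\le\rho\le\max(\Delta_0,\,4\|r\|).
\end{equation}

\begin{algo}[Choosing the sketch sizes at noise level $\sigma$]\label{alg:groups}
Start with one group per process, containing all its entries.
\begin{enumerate}
\item Test each group at scale $\sigma\log n$. If it fails and has more than one entry, halve it and repeat on both halves.
\item For each final group $g$, search from $\sigma\sqrt{\log n}$ to obtain $\rho_g$.
\end{enumerate}
\end{algo}

The first step makes the sketching operator sparse. The second tells each group how many bits to send.

\begin{theorem}\label{thm:obs}
Let $\beta\in(0,1)$ and $x=\|A-\widehat A\|_F^2/\sigma^2$, and suppose that the tests in Algorithm~\ref{alg:groups} are correct. The algorithm sends $O(x+P\log n)$ bits and produces $G=O(P+x/\log n)$ groups. Given its outcome, there is a fixed matrix $X$ with
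\[
\|X-A\|_F\le\beta\|A-\widehat A\|_F
\]
such that, for any $\sigma'>0$, the coordinator can obtain a new independent $\sigma'$-observation of $X$ from
\[
G+O\big(\beta^{-1}(\sigma/\sigma')^2(x+P\log n)\big)\quad\text{bits.}
\]
\end{theorem}

\begin{proof}
A group that is halved has $\|r\|>\frac12\sigma\log n$. Groups at the same depth of the recursion are disjoint, and there are $O(\log n)$ depths. So there are $O(x/\log n)$ halvings, which bounds both $G$ and the number of tests in step 1. By \eqref{eq:search},
\begin{equation}\label{eq:rhosum}
\sum_g\rho_g^2/\sigma^2\le G\log n+16x=O(x+P\log n).
\end{equation}
A search that ends at $\rho_g=2^j\sigma\sqrt{\log n}$ uses $j+1\le4^j=\rho_g^2/(\sigma^2\log n)$ tests. Each test costs $O(\log n)$ bits, so the first claim follows.

Put $\Delta_g=\rho_g/\sqrt\beta$ and $\mu_g=\exp(-\|r_g\|^2/(2\Delta_g^2))$. Let $X$ equal $\hat a_g+\mu_gr_g$ on the group $g$. Since $0\le1-\mu_g\le\beta$, the bound on $\|X-A\|_F$ holds.

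To form an observation, take $d_g=\lceil c_0\Delta_g^2/\sigma'^2\rceil$ sketches of each group at scale $\Delta_g$, and let $Y$ equal
\[
\hat a_g+\frac{\Delta_g}{d_g}\sum_{j=1}^{d_g}(\operatorname{Im}z_j)\,\xi_j
\]
on $g$. Lemma~\ref{lem:bit} gives $\E Y=X$. For a fixed vector $v$, the variable $\Delta_g(\operatorname{Im}z_j)\langle\xi_j,v\rangle$ is at most $\frac\pi2\Delta_g|\langle\xi_j,v\rangle|$ in modulus. After centering, it is therefore subgaussian with variance proxy $c_0\Delta_g^2\|v\|^2$ for an absolute constant $c_0$ \cite[Proposition 2.5.2 and Lemma 2.6.8]{vershynin}. All sketches are independent, so $Y$ is a $\sigma'$-observation. Its cost $\sum_gd_g$ is bounded by \eqref{eq:rhosum}.
\end{proof}

\section{Range-finder Bounds}\label{sec:range}

The coordinator must find bases from noisy data. The first bound concerns the part of a block that is missed by both the left and the right basis. This part is of second order in the perturbation, as in the tangent space estimates of \cite{wei}. We need a version without a singular value gap. It shows that only singular values near the noise level contribute much.

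\begin{lemma}[Two-sided remainder]\label{lem:two}
Let $Y=H+E+N$, where $H$ has rank at most $k$. Let $U$ and $V$ have orthonormal columns, and suppose that $\|(I-UU^T)Y\|$ and $\|Y(I-VV^T)\|$ are at most $2s_{2k+1}(Y)$. Then
\[
\|(I-UU^T)(H+E)(I-VV^T)\|_F^2\le147\|E\|_F^2+3\sum_{i:\,s_i(H)>0}\min\Big(s_i(H)^2,\frac{81\|N\|^4}{s_i(H)^2}\Big).
\]
\end{lemma}

The second bound concerns the row space of a tall $m\times w$ matrix. The noise has squared norm of order $\sigma^2m$, but costs only about $\sigma^2\sqrt{mw}$. For independent, identically distributed noise this effect is studied by Cai and Zhang \cite{caizhang}. Our noise has unknown covariance, so we multiply two independent observations to avoid a bias.

\begin{lemma}[Tall matrices]\label{lem:tall}
Let $Y_1,Y_2$ be independent $\sigma$-observations of $X\in\R^{m\times w}$. Let $\Gamma$ hold orthonormal eigenvectors for the $\min(j,w)$ algebraically largest eigenvalues of $\frac12(Y_1^TY_2+Y_2^TY_1)$. Then
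\[
\|X(I-\Gamma\Gamma^T)\|^2\le3s_{j+1}(X)^2+\eta,
\]
where $\eta\ge0$ is a random variable with $\E\eta\le C\sigma^2(\sqrt{mw}+w)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\section{Frobenius Norm Bounds}\label{sec:frob}

We now estimate a matrix $X$ that is close to $\HSS$. Given bases $V_\tau$ for the off-diagonal blocks, the products $X_\tau V_\tau$ contain about $nkL$ numbers. Estimating them all would admit too much noise. We reduce them to $O(nk)$ numbers by a sweep from the root to the leaves, modeled on the condensation of total cluster bases \cite{borm}.

\begin{algo}[Denoising at level $\sigma$]\label{alg:denoise}
The input consists of independent observations of $X$. Two of them, $Y^0$ and $Y^f$, have level $\sigma$. For each $h=1,\dots,L$, two more, $Y^{h,1}$ and $Y^{h,2}$, have level $h\sigma$.
\begin{enumerate}
\item For each $\tau$, apply Lemma~\ref{lem:power} to $Y^0_\tau$ and its transpose to get $U_\tau$ and $V_\tau$. Let $\overline V_\tau$ be the matrix with $n$ rows that equals $V_\tau$ on $I_{\tau'}$ and vanishes elsewhere.
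\item Let $Q_{\mathrm{root}}$ have no columns. For $h=L,\dots,1$ and each $\tau$ of height $h$, put $\widetilde Q_\tau=[\,Q_{\mathrm{parent}(\tau)},\ \overline V_\tau\,]$. Form $\Gamma_\tau$ as in Lemma~\ref{lem:tall} from the two matrices $Y^{h,i}(I_\tau,:)\widetilde Q_\tau$, with $j=k(1+h^2)$. Set $Q_\tau=\widetilde Q_\tau\Gamma_\tau$.
\item For each leaf $\lambda$, set $\widehat Z^r(I_\lambda,:)=Y^f(I_\lambda,:)Q_\lambda Q_\lambda^T$.
\item Repeat steps 2 and 3 on the transposed observations, with $U_{\tau'}$ in place of $V_\tau$. Let $\widehat Z^c$ be the transpose of the result.
\item Return the matrix $\widehat X$ that agrees with $Y^f$ on the diagonal blocks of the leaves and has $\widehat X_\tau=\widehat Z^r_\tau+\widehat Z^c_\tau(I-V_\tau V_\tau^T)$.
\end{enumerate}
\end{algo}

For $H\in\HSS$, define a weighted count of the singular values near the noise level:
\[
\psi_H(\sigma)=\sum_\tau|I_\tau|\sum_{i:\,s_i(H_\tau)>0}\min\Big(\frac{s_i(H_\tau)^2}{\sigma^2|I_\tau|},\ \frac{\sigma^2|I_\tau|}{s_i(H_\tau)^2}\Big).
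\]
A single value of $\psi_H$ can be as large as $nkL$. However, $\sum_{t\in\mathbb Z}\min(4^ty,\,4^{-t}/y)\le8/3$ for every $y>0$. Hence, for every $\sigma>0$,
\begin{equation}\label{eq:amort}
\sum_{t\in\mathbb Z}\psi_H(2^{-t}\sigma)\le3nkL .
\end{equation}
The factor $L$ is thus paid only once as the noise level decreases.

\begin{theorem}\label{thm:denoise}
Suppose that the bases in step 1 of Algorithm~\ref{alg:denoise} are replaced by exact leading singular vectors whenever they violate the bound of Lemma~\ref{lem:power}. Then for every $X$ and every $H\in\HSS$,
\[
\|\widehat X-X\|_F^2\le C\|X-H\|_F^2+\omega,
\]
where $\omega\ge0$ is a random variable with $\E\omega\le C\sigma^2\big(nk+\psi_H(\sigma)\big)$.
\end{theorem}

\begin{proof}
Put $E=X-H$. Let $Z^r$ and $Z^c$ have blocks $X_\tau V_\tau V_\tau^T$ and $U_\tau U_\tau^TX_\tau$, and zero diagonal blocks at the leaves. Then
\[
X_\tau=Z^r_\tau+Z^c_\tau(I-V_\tau V_\tau^T)+K_\tau,\qquad K_\tau=(I-U_\tau U_\tau^T)X_\tau(I-V_\tau V_\tau^T).
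\]
By \eqref{eq:subg}, the diagonal blocks contribute at most $2\sigma^2nk$ in expectation. It remains to bound $\sum_\tau\|K_\tau\|_F^2$, $\|\widehat Z^r-Z^r\|_F^2$ and $\|\widehat Z^c-Z^c\|_F^2$ in the stated form.

\emph{The remainders.} Apply Lemma~\ref{lem:two} to $Y^0_\tau=H_\tau+E_\tau+N_\tau$. By \eqref{eq:subg},
\[
\E\min\big(s^2,\,81\|N_\tau\|^4/s^2\big)\le\min\big(s^2,\,C\sigma^4|I_\tau|^2/s^2\big).
\]
So $\sum_\tau\|K_\tau\|_F^2$ is at most $147\|E\|_F^2$ plus a nonnegative term of mean at most $C\sigma^2\psi_H(\sigma)$.

\emph{The sweep.} By induction from the root, $\widetilde Q_\tau$ and $Q_\tau$ have orthonormal columns and vanish on the rows $I_\tau$. Let $D_\tau=\widetilde Q_\tau\widetilde Q_\tau^T-Q_\tau Q_\tau^T$ be the projector discarded at $\tau$. Summing over the nodes on the path to a leaf $\lambda$ gives
\[
\sum_{\tau:\,I_\tau\supseteq I_\lambda}\overline V_\tau\overline V_\tau^T=Q_\lambda Q_\lambda^T+\sum_{\tau:\,I_\tau\supseteq I_\lambda}D_\tau .
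\]
The left side is an orthogonal projector, so the projectors on the right are mutually orthogonal. Multiplying $X(I_\lambda,:)$ by the left side gives $Z^r(I_\lambda,:)$. Therefore
\begin{align}
\|\widehat Z^r-Z^r\|_F^2&=\sum_\lambda\|(Y^f-X)(I_\lambda,:)Q_\lambda\|_F^2+\sum_\tau\|X(I_\tau,:)D_\tau\|_F^2,\label{eq:pyth}\\
\sum_\tau\|E(I_\tau,:)D_\tau\|_F^2&\le\|E\|_F^2.\label{eq:Esum}
\end{align}
Each $Q_\lambda$ has at most $2k$ columns and is independent of $Y^f$. So the first sum in \eqref{eq:pyth} has mean at most $2\sigma^2nk$.

Let $\tau$ have height $h$, and let $\Pi$ project onto the column space of $H(I_\tau,I_\tau^c)$. Then $\Pi$ has rank at most $k$ and $(I-\Pi)H(I_\tau,:)D_\tau=0$. Splitting along $\Pi$ gives
\[
\|X(I_\tau,:)D_\tau\|_F^2\le k\|X(I_\tau,:)D_\tau\|^2+\|E(I_\tau,:)D_\tau\|_F^2 .
\]
The matrix $\widetilde Q_\tau$ is independent of $Y^{h,1}$ and $Y^{h,2}$. Conditionally on it, Lemma~\ref{lem:tall} applies to $X(I_\tau,:)\widetilde Q_\tau$ with noise level $h\sigma$, $m=2^hk$ and $w\le k(1+(h+1)^2)+4k\le9kh^2$. Since $H(I_\tau,:)\widetilde Q_\tau$ has rank at most $k$ and $j=k+kh^2$,
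\[
s_{j+1}\big(X(I_\tau,:)\widetilde Q_\tau\big)^2\le s_{kh^2+1}\big(E(I_\tau,:)\big)^2\le\frac{\|E(I_\tau,:)\|_F^2}{kh^2}.
\]
It follows that
\[
k\|X(I_\tau,:)D_\tau\|^2\le\frac3{h^2}\|E(I_\tau,:)\|_F^2+k\eta_\tau,\qquad \E\eta_\tau\le C\sigma^2k\,(2^{h/2}h^3+h^4).
\]
We sum over the $n/(2^hk)$ nodes of each height and use \eqref{eq:Esum}. The second sum in \eqref{eq:pyth} is at most $6\|E\|_F^2+k\sum_\tau\eta_\tau$, and
\[
\E\Big[k\sum_\tau\eta_\tau\Big]\le C\sigma^2nk\sum_{h\ge1}2^{-h}(2^{h/2}h^3+h^4)=O(\sigma^2nk).
\]
The same argument applied to $X^T$ and $H^T$ bounds $\|\widehat Z^c-Z^c\|_F^2$.
\end{proof}

\section{The Distributed HSS Construction}\label{sec:main}

We alternate the two procedures and halve the noise level at each stage. A better guess makes the next observations cheaper, which offsets their higher accuracy. The absolute constants $\beta$, $C_1$ and $C_2$ are chosen in the proof.

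\begin{algo}[Distributed compression]\label{alg:main}
Let $T=\lceil\log_2(C_1n/\eps)\rceil$, $\sigma_t=2^{-t}/\sqrt{nkL}$ and $A_0=0$.
\begin{enumerate}
\item For $t=1,\dots,T$, run Algorithm~\ref{alg:groups} with guess $A_{t-1}$ at level $\sigma_t$. Draw the observations required by Algorithm~\ref{alg:denoise} at level $\sigma_t$, and call its output $A_t$.
\item Stop early if the next exchange would take the total above $C_2(nk+P\log n)T$ bits. Let $\widehat A$ be the last completed iterate.
\item Apply Lemma~\ref{lem:greedy} to $\widehat A$. Round the generators to $O(\log(n/\eps))$ bits per entry and send them to their homes.
\end{enumerate}
\end{algo}

\begin{theorem}[Main result]\label{thm:main}
Let $n=2^{L+1}k$ and $2^{-n}\le\eps\le1/2$. Let $A\in\R^{n\times n}$ satisfy $\|A\|_F\le1$ and be distributed over $P$ processes in any layout. In the model of Section~\ref{sec:prelim}, Algorithm~\ref{alg:main} sends
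\[
O\big((nk+P\log n)\log(n/\eps)\big)\quad\text{bits.}
\]
With probability at least $9/10$, all of the following hold.
\begin{enumerate}
\item[(a)] The coordinator's matrix satisfies $\|A-\widehat A\|_F\le C\opt_k(A)+\eps/(2n)$.
\item[(b)] The delivered generators define $B\in\HSS$ with $\|A-B\|_F\le C\sqrt L\,\opt_k(A)+\eps$.
\item[(c)] Each process performs $O(\log^2n\,\log(n/\eps))$ operations per entry that it owns and $O(1)$ per bit that it exchanges. The coordinator performs $O(n^2k\log^3n\,\log(n/\eps))$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
Step 2 enforces the bound on the number of bits. Step 3 sends $O(nk)$ words, and the signals to continue or stop change only the constant.

We first analyze an \emph{ideal run}. It performs all $T$ stages, reverses the outcome of every incorrect test, and repairs failed bases as in Theorem~\ref{thm:denoise}. Fix $H\in\HSS$ with $\|A-H\|_F=\opt:=\opt_k(A)\le1$, and put $e_t=\|A-A_t\|_F$.

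\emph{One stage.} Condition on everything up to the end of Algorithm~\ref{alg:groups} in stage $t$. The matrix $X$ of Theorem~\ref{thm:obs} satisfies $\|X-A\|_F\le\beta e_{t-1}$ and $\|X-H\|_F\le\opt+\beta e_{t-1}$. For a small absolute constant $\beta$, Theorem~\ref{thm:denoise} gives
\begin{equation}\label{eq:rec}
e_t^2\le\tfrac18e_{t-1}^2+C\opt^2+\omega_t,\qquad \omega_t\ge0,\qquad \E\omega_t\le C\sigma_t^2\big(nk+\psi_H(\sigma_t)\big).
\end{equation}
In particular $\E\omega_t\le C4^{-t}$ and $\E e_t^2\le C$. The stage uses $2L+2=O(\log n)$ observations, whose values of $(\sigma_t/\sigma')^2$ sum to at most $2+2\sum_hh^{-2}<6$. By Theorem~\ref{thm:obs}, it sends
\begin{equation}\label{eq:cost}
O\big(e_{t-1}^2/\sigma_t^2+P\log n\big)\quad\text{bits.}
\end{equation}

Let $t_*$ be the first $t\in\{1,\dots,T\}$ with $2^{-t}\le\opt$, or $T$ if there is none. Then
\begin{equation}\label{eq:tstar}
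\opt/2\le2^{-t_*}\le\max(\opt,\,2^{-T}).
\end{equation}

\emph{The budget reaches stage $t_*$.} Put $x_t=\E e_t^2/\sigma_t^2$. Then $x_0\le nkL$, and \eqref{eq:rec} gives
\[
x_t\le\tfrac12x_{t-1}+C\big(4^t\opt^2nkL+nk+\psi_H(\sigma_t)\big).
\]
Summing and using \eqref{eq:amort} and \eqref{eq:tstar}, we obtain
\[
\sum_{t=0}^{t_*}x_t=O(nkL+nkT)=O(nkT).
\]
By \eqref{eq:cost}, the first $t_*$ stages send $O((nk+P\log n)T)$ bits in expectation. For large $C_2$, Markov's inequality shows that they fit in the budget with probability at least $0.99$.

\emph{All later iterates are accurate.} Unrolling \eqref{eq:rec} gives, simultaneously for $t_*\le t\le T$,
\[
e_t^2\le C\opt^2+\Xi,\qquad \Xi=8^{-t_*}+\sum_{j=1}^T\min(1,8^{j-t_*})\,\omega_j .
\]
Here $\E\Xi\le C4^{-t_*}$. By Markov's inequality and \eqref{eq:tstar}, with probability at least $0.99$ all these iterates satisfy $e_t\le C\opt+C2^{-T}$. We choose $C_1$ so that the last term is at most $\eps/(2n)$.

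\emph{The actual run.} Stage $t$ of the ideal run makes $O(n^2\log(2+e_{t-1}/\sigma_t))$ tests and $O(n)$ calls to Lemma~\ref{lem:power}. By Jensen's inequality, the expected number of tests and calls over all stages is $O(n^2T^2)=O(n^4)$. Given the past, each needs a correction with probability at most $\delta=cn^{-4}$. So with probability at least $0.99$ no correction occurs, and the actual run follows the ideal run until it stops. This proves (a).

\emph{The output.} We have $\opt_k(\widehat A)\le\opt+\|A-\widehat A\|_F$ and $1+\sqrt{2L}\le n$. By Lemma~\ref{lem:greedy}, the error before rounding is at most
\[
\sqrt{2L}\,\opt+(1+\sqrt{2L})\|A-\widehat A\|_F\le C\sqrt L\,\opt+\eps/2 .
\]
The output is a sum of $L+1$ products of block diagonal generator matrices. In each product, the bases are orthonormal and the middle factor has norm at most $\|\widehat A\|_F=O(1)$. Rounding all entries to accuracy $\eps/n^C$ therefore adds at most $\eps/2$. This proves (b).

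\emph{Arithmetic.} In one stage, step 1 of Algorithm~\ref{alg:groups} puts each entry into $O(\log^2n)$ sketches. A final group with more than one entry has passed its test in that step, so $\rho_g\le4\sigma_t\log n$. Its search and all its observations then take $O(\log^2n)$ further sketches. A group with one entry costs $O(1)$ per bit. The coordinator repeats these sketches on its guess. In Algorithm~\ref{alg:denoise} it spends $O(n^2k\log n)$ on step 1, $O(n^2kh^2)$ on height $h$ of each sweep, and $O(n^2k)$ on the rest. This proves (c).
\end{proof}

\begin{remark}
Part (a) also holds for $\mathcal H^2$-matrices on the same tree, provided that every block joins two nodes of equal height, inadmissible blocks occur only at the leaves, and each node belongs to $O(1)$ blocks. In step 2 of Algorithm~\ref{alg:denoise} one appends the bases of all admissible blocks of $\tau$, and the inadmissible blocks are read from $Y^f$. In the proof, $I_\tau^c$ is replaced by the columns of the admissible blocks of $\tau$ and its ancestors.
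\end{remark}

As in \cite{gorman,yaniv}, the rank need not be known in advance.

\begin{corollary}[Unknown rank]\label{cor:rank}
Let $A$ and $\eps$ be as in Theorem~\ref{thm:main}, with $n$ a power of two. Suppose that $\opt_{k_*}(A)\le c\eps$ for an unknown power of two $k_*\le n/4$, where $c$ is a small absolute constant. With probability at least $4/5$, the coordinator obtains $\widehat A$ with $\|A-\widehat A\|_F\le\eps$ after $O(nk_*+P\log n\,\log(2k_*))$ words.
\end{corollary}

\begin{proof}
Run steps 1 and 2 of Algorithm~\ref{alg:main} for $k=1,2,4,\dots$. After each run, treat each process as one group and search from $\eps/(2\sqrt P)$, giving up beyond the scale $\eps$. This takes $O(P\log n)$ words. Accept if all searches finish and $\sum_p\rho_p^2\le\eps^2$. With correct tests, \eqref{eq:search} shows that an accepted matrix has error at most $\eps$, and that a matrix with error at most $\eps/5$ is accepted. By Theorem~\ref{thm:main}(a), the run with $k=k_*$ gives such a matrix with probability at least $9/10$. Summing the costs over $k\le k_*$ finishes the proof.
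\end{proof}

The factor $\sqrt L$ in (b) comes from the sequential algorithm. It is not a consequence of the limit on communication.

\begin{corollary}[Near-optimal error]\label{cor:gamma}
In the setting of Theorem~\ref{thm:main}, let $\gamma\in(0,1]$ and allow the coordinator unlimited arithmetic. With probability at least $4/5$, it obtains $B\in\HSS$ with $\|A-B\|_F\le(1+\gamma)\opt_k(A)+\eps$ after $O(\gamma^{-3}(nk+P\log n))$ words.
\end{corollary}

\begin{proof}
Obtain $\widehat A$ as in (a), and let $e=\|A-\widehat A\|_F=O(1)$. One search per process from $\eps/\sqrt P$ costs $O(P\log n)$ words in total and gives $\hat e=(\sum_p\rho_p^2)^{1/2}$ with $\max(e,\eps)\le\hat e\le4e+\eps$. Take $\beta=c\gamma$, and announce a power of two $\sigma$ within a factor $2$ of $\beta\hat e/\sqrt{nkL}$. Theorem~\ref{thm:obs} supplies a $\sigma$-observation $Y=X+N$ with $\|X-A\|_F\le\beta e$, at a cost of $O(\gamma^{-3}(nkL+P\log n))$ bits.

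Let $B$ and $H$ be nearest points of $\HSS$ to $Y$ and $A$. Put $\zeta^2=2k\sum_b\|N_b\|^2$, summed over the off-diagonal and leaf diagonal blocks. Then $\E\zeta^2=O(\beta^2\hat e^2)$ by \eqref{eq:subg}. Each block of $B-H$ has rank at most $2k$, so $\|Y-B\|_F\le\|Y-H\|_F$ implies
\[
\|X-B\|_F^2-\|X-H\|_F^2\le2\langle N,B-H\rangle\le2\zeta\big(\|X-B\|_F+\|X-H\|_F\big).
\]
Hence $\|A-B\|_F\le\opt_k(A)+2\beta e+2\zeta$. Markov's inequality gives the claim when $c$ is small.
\end{proof}

\section{Communication Lower Bounds}\label{sec:lower}

A \emph{grid layout} divides the rows into $P_r$ classes and the columns into $P_c$ classes, and gives each product of two classes to one of $P=P_rP_c$ processes. This includes the block row and block cyclic layouts compared in \cite{yaniv}. A protocol is \emph{static} if the senders, receivers and lengths of its messages are fixed in advance. Their contents may depend on earlier messages. A fixed number of products with $A$ and $A^T$, carried out by collective operations at fixed precision, is an example.

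\begin{theorem}\label{thm:lower}
Consider a grid layout with $q=\max(P_r,P_c)\ge3$ in which every class has at least $2k$ indices. Fix any homes, and let $\eps\le10^{-3}$. Suppose that for every $A$ of rank at most $k$ with $\|A\|_F\le1$, a protocol delivers, with probability at least $2/3$, generators of some $B\in\HSS$ with $\|A-B\|_F\le\eps$. Then its cost is at least $c\,nk\log(1/\eps)$ bits. If the protocol is static, its cost is at least $c\,q\,nk\log(1/\eps)$ bits.
\end{theorem}

\begin{proof}
By transposition we may assume $q=P_r$. For each row class $a$, one child of the root contains a set $J_a$ of $k$ rows of that class. Let $\Lambda_a$ be the set of leaves below the other child whose home is not a process in grid row $a$, and put $m_a=|\Lambda_a|$. Each of the $2^L$ leaves has one home, so
\begin{equation}\label{eq:count}
\sum_am_a\ge q\,2^{L-1}-2^L\ge\frac{qn}{12k}.
\end{equation}
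Let $b_a$ be the largest number of bits that grid row $a$ can send to the other parties. We show that
\begin{equation}\label{eq:cut}
b_a\ge c\,k^2m_a\log(1/\eps).
\end{equation}
Every protocol costs at least $\max_ab_a$, and a static one costs at least $\sum_ab_a$. So \eqref{eq:count} and \eqref{eq:cut} prove the theorem.

Fix $a$ with $m=m_a\ge1$. Draw $M_\lambda$, $\lambda\in\Lambda_a$, independently and uniformly from $\{M\in\R^{k\times k}:\|M\|\le1\}$. Set
\[
A(J_a,I_\lambda)=(2km)^{-1/2}\,[\,I,\ M_\lambda\,],\qquad\lambda\in\Lambda_a,
\]
and let all other entries vanish. Then $A$ has rank $k$ and $\|A\|_F\le1$, and all its nonzero entries lie in grid row $a$.

The generators at the home of $\lambda$ determine an orthogonal projector $\Pi_\lambda$ of rank $k$ with $B(J_a,I_\lambda)(I-\Pi_\lambda)=0$. If the basis is rank deficient, we complete it by a fixed rule. When the protocol succeeds,
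\begin{equation}\label{eq:consistent}
\sum_{\lambda\in\Lambda_a}\big\|[I,M_\lambda](I-\Pi_\lambda)\big\|_F^2\le2km\,\eps^2 .
\end{equation}

We next bound the probability of \eqref{eq:consistent} for fixed projectors. Let $\Pi_M$ project onto the row space of $[I,M]$. On projectors of rank $k$, the function $\operatorname{dist}(\Pi,\Pi')=\|\Pi(I-\Pi')\|_F=\|\Pi-\Pi'\|_F/\sqrt2$ is a metric. The singular values of $[I,M]$ lie in $[1,\sqrt2]$, so $\operatorname{dist}(\Pi_M,\Pi)\le\|[I,M](I-\Pi)\|_F$. Moreover,
\[
M-M'=[I,M]\;\Pi_M(I-\Pi_{M'})\begin{bmatrix}-M'\\ I\end{bmatrix},
\]
which gives $\|M-M'\|_F\le2\operatorname{dist}(\Pi_M,\Pi_{M'})$. By the triangle inequality, the tuples $(M_\lambda)$ that satisfy \eqref{eq:consistent} form a set of diameter at most $4\eps\sqrt{2km}$ in $\R^d$, where $d=k^2m$.

A ball of radius $\rho$ in $\R^d$ has volume at most $(4.2\rho/\sqrt d)^d$. A standard Gaussian $k\times k$ matrix has norm at most $4\sqrt k$ with probability at least $1/2$, and its density is below $1/2$. Hence $\{\|M\|\le1\}$ has volume at least $(4\sqrt k)^{-k^2}$. The probability of \eqref{eq:consistent} is therefore at most
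\[
\Big(4\sqrt k\cdot\frac{4.2\cdot4\eps\sqrt{2km}}{k\sqrt m}\Big)^d\le(100\eps)^d .
\]

Finally, fix the random string. The parties outside grid row $a$ have constant inputs, so their outputs are determined by the at most $b_a$ bits that they receive from that row. They can produce at most $2^{b_a+1}$ tuples $(\Pi_\lambda)$. Averaging over the random string gives $2/3\le2^{b_a+1}(100\eps)^d$. Thus $b_a\ge d\log_2(1/(100\eps))-2$, which implies \eqref{eq:cut} because $\eps\le10^{-3}$.
\end{proof}

The inputs used here have $\opt_k(A)=0$, so Algorithm~\ref{alg:main} meets the hypothesis. For these layouts, suppose that $P\log n=O(nk)$ and $2^{-n}\le\eps\le\min(10^{-3},n^{-c})$ for a fixed $c>0$. Theorems~\ref{thm:main} and~\ref{thm:lower} then show that HSS compression takes $\Theta(nk)$ words, while static protocols need $\Omega(nk\sqrt P)$.

For block rows, the static bound is $\Omega(Pnk)$ words. A static extension of the method of \cite{yaniv} to nonsymmetric matrices must therefore send as much, up to a constant, as the reduction of $A^TR$ with $O(k)$ columns. In this layout a grid row is one process. By \eqref{eq:cut}, some process must send $\Omega(nk)$ words on some input, so Algorithm~\ref{alg:main} also has the optimal worst-case load per party.

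\section{Conclusions}\label{sec:concl}

On a balanced cluster tree and with shared randomness, a matrix in any known layout can be compressed to quasi-optimal HSS form, up to an additive tolerance, with $O(nk+P\log n)$ words. Neither symmetry nor a redistribution of the entries is needed. On process grids this is optimal in the regime described above, and it cannot be reached for large $P$ unless the communication pattern adapts to the data. It remains open whether the coordinator's arithmetic can be spread evenly over the processes at the same volume, and how few rounds suffice.

\appendix

\section{Proofs of the Range-finder Bounds}\label{app}

\subsection{Proof of Lemma~\ref{lem:two}}
Put $\nu=\|N\|$, $e=\|E\|_F$, $U_\perp=I-UU^T$ and $V_\perp=I-VV^T$. Weyl's inequality gives
\[
s_{2k+1}(Y)\le s_{k+1}(E)+\nu\le e/\sqrt k+\nu .
\]
Let $\Pi$ project onto the row space of $H$. Then
\[
U_\perp H=U_\perp(Y-N)\Pi-U_\perp E\Pi .
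\]
The first term has rank at most $k$ and norm at most $3\nu+2e/\sqrt k$. Capping its singular values at $3\nu$ changes it by at most $2e$ in the Frobenius norm. The same argument applies on the right, so
\[
U_\perp H=S+F,\qquad HV_\perp=S'+F',\qquad \|S\|,\|S'\|\le3\nu,\qquad\|F\|_F,\|F'\|_F\le3e .
\]
Split the SVD of $H$ as $H=H_1+H_2$, where $H_1$ holds the singular values above $3\nu$. Then $H_1=HH_1^\dagger H$, and therefore
\[
U_\perp H_1V_\perp=F\,H_1^\dagger H\,V_\perp+SH_1^\dagger F'+SH_1^\dagger S' .
\]
Here $H_1^\dagger H$ is an orthogonal projector and $\|SH_1^\dagger\|\le1$. The three terms thus have Frobenius norms at most $3e$, $3e$ and $9\nu^2\|H_1^\dagger\|_F$. Adding the contributions of $H_2$ and $E$ gives
\[
\|U_\perp(H+E)V_\perp\|_F\le7e+9\nu^2\|H_1^\dagger\|_F+\|H_2\|_F .
\]
Square this using $(a+b+c)^2\le3(a^2+b^2+c^2)$. The lemma follows because $81\nu^4\|H_1^\dagger\|_F^2+\|H_2\|_F^2$ equals the sum in its statement. \qed

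\subsection{Proof of Lemma~\ref{lem:tall}}
We may assume $j<w$. Put $N_i=Y_i-X$ and $M=\frac12(Y_1^TY_2+Y_2^TY_1)$. Let $\Pi$ and $\Pi'$ project onto the column spaces of $X$ and $N_2$. Both have rank at most $w$. For a unit vector $v$,
\[
v^TMv-\|Xv\|^2=\langle Xv,\Pi(N_1+N_2)v\rangle+\langle\Pi'N_1v,N_2v\rangle .
\]
The right side has modulus at most $\frac12\|Xv\|^2+\eta_0$, where
\[
\eta_0=\tfrac12\|\Pi(N_1+N_2)\|^2+\|\Pi'N_1\|\,\|N_2\| .
\]
Hence $\frac12X^TX-\eta_0I\preceq M\preceq\frac32X^TX+\eta_0I$. If $v$ is orthogonal to the columns of $\Gamma$, then $v^TMv$ is at most the $(j+1)$th largest eigenvalue of $M$, so
\[
\tfrac12\|Xv\|^2-\eta_0\le v^TMv\le\tfrac32s_{j+1}(X)^2+\eta_0 .
\]
This is the claimed inequality with $\eta=4\eta_0$.

By \eqref{eq:subg}, $\E\|\Pi N_i\|^2\le C\sigma^2w$ and $\E\|N_2\|\le C\sigma\sqrt{m+w}$. Since $N_1$ is independent of $N_2$, we also have $\E\big[\|\Pi'N_1\|\,\big|\,N_2\big]\le C\sigma\sqrt w$. Together these give $\E\eta\le C\sigma^2(\sqrt{mw}+w)$. \qed

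\end{document}
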